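# High-Probability Global Optimality of Two Iterative Schemes for Source Localization, Uniformly in the Sensor Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum likelihood (ML) localization of a source in $\mathbb R^n$, $n\ge2$, from positive range measurements at $m$ sensors that do not lie in a hyperplane. Beck, Teboulle and Chikishev proposed a fixed point scheme and a sequential weighted least squares scheme for this problem. They proved that the limit points of both are stationary, and observed that in practice they tend to be globally optimal. We prove global optimality for a suitable starting point. Let the errors be independent centered Gaussians of variance $\sigma^2$, and let $\rho$ be the distance from the source to the nearest sensor. Outside an event of probability at most $Cn\sigma/\rho$, the ML problem has a unique global solution and both schemes converge to it linearly. The constant $C$ is absolute, so the bound does not deteriorate for large or nearly degenerate arrays. The starting point is computed from one convex problem in $n+1$ variables and one generalized trust region subproblem. A planar example shows that the order $\sigma/\rho$ is sharp for this starting point. In the same example, starting at the true source fails with probability bounded away from zero.

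**Key words:** Source localization, nonconvex minimization, global optimality, fixed point methods, sequential weighted least squares, generalized trust region, flip ambiguity.

## 1 Introduction

### 1.1 The Localization Problem and the Two Schemes

A source at an unknown point $x^\circ\in\mathbb R^n$ is observed by sensors $a_1,\dots,a_m\in\mathbb R^n$, which report the positive numbers

$$d_j=\rho_j+\varepsilon_j,\qquad \rho_j=\|x^\circ-a_j\|,\qquad j=1,\dots,m. \tag{1.1}$$

For independent $N(0,\sigma^2)$ errors $\varepsilon_j$, an ML estimate of $x^\circ$ is a global solution of

$$\text{(ML):}\quad \min_{x\in\mathbb R^n}\Big\{f(x)\equiv\sum_{j=1}^m(\|x-a_j\|-d_j)^2\Big\}. \tag{1.2}$$

Beck, Teboulle and Chikishev [2] introduced the standard fixed point (SFP) and sequential weighted least squares (SWLS) schemes for this nonconvex problem.

**Algorithm SFP:**
$$x^{k+1}=\frac1m\sum_{j=1}^m\Big(a_j+d_j\frac{x^k-a_j}{\|x^k-a_j\|}\Big)=x^k-\frac1{2m}\nabla f(x^k). \tag{1.3}$$

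**Algorithm SWLS:**
$$x^{k+1}\in\operatorname*{argmin}_{x\in\mathbb R^n}\sum_{j=1}^m\Big(\frac{\|x-a_j\|^2}{\|x^k-a_j\|}-d_j\Big)^2. \tag{1.4}$$

Problem (1.4) reduces to a generalized trust region subproblem (GTRS), whose global solution can be computed efficiently [1, 2]. We take all subproblems to be solved exactly, with ties broken arbitrarily.

### 1.2 From Stationary Points to the Global Solution

The main results of [2], Theorems 2.1 and 3.1, say that the limit points of the two schemes are stationary. For SFP this requires $f(x^0)<\min_jf(a_j)$. For SWLS it requires $f(x^0)<\min_jd_j^2/4$ and sensors that do not lie in a hyperplane. The whole sequence converges if, in addition, the stationary points are isolated. Global optimality is supported in [2] by experiments.

Luke, Sabach, Teboulle and Zatlawey [8] later proved convergence of the whole sequence to a critical point for a simple scheme derived from a smooth reformulation. Pun and So [9] proved that $f$ is strongly convex near its global minimizer, so that gradient descent started close enough converges to it linearly. Their result requires the noise to be small relative to constants determined by the configuration. In [10] they gave conditions for global strong convexity and for isolation of the critical points. Zeng et al. [11] constructed estimators that are asymptotically equivalent to the ML estimate as $m\to\infty$, for a nondegenerate limiting distribution of sensors.

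The dependence on the configuration reflects a real difficulty. When the sensors are close to a hyperplane, the source and its mirror image explain the data almost equally well. This is known as flip ambiguity [6]. The global minimizer may then be far from the source even for very small noise, and an analysis near the source cannot find it.

We show that the two schemes, unchanged, reach the global minimizer in this regime too. Let $n\ge2$ and $\rho=\min_j\rho_j>0$, and suppose that the sensors do not lie in a hyperplane. Our main result, Theorem 4.1, concerns Gaussian errors and a starting point computed from the data alone. It implies that

$$\mathbb P\big(\text{all }d_j>0,\text{ and SFP or SWLS fails to converge to a global solution}\big)\le C\,\frac{n\sigma}{\rho}$$

for an absolute constant $C$. It also gives uniqueness of the solution and, for SWLS, a linear rate independent of $m$ and of the shape of the array. No isolation of stationary points is assumed. The condition $f(x^0)<\min_jd_j^2/4$, which in effect limits $m$ to the order of $\rho^2/\sigma^2$, is not needed either.

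The proof finds a half-space that both schemes preserve and in which every stationary point of low value is globally optimal. For trust region and cubic-regularized quadratic problems, such sign conditions along an extreme eigenvector were used by Beck and Vaisbourd [3] and by Carmon and Duchi [4]. A corresponding sign rule for the weighted squared-range problem appears in Larsson et al. [7]. We borrow this idea. The new step is to establish it for the nonquadratic problem (1.2), with error bounds that do not involve the conditioning of the array.

### 1.3 Paper Layout

Section 2 derives the half-space criterion. Section 3 proves a deterministic convergence theorem and constructs the starting point. Section 4 treats Gaussian noise, and Section 5 gives the sharpness example.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The set of sensors is $\mathcal A$, the optimal value of (1.2) is $f^*$, and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)^T$. The letters $C$ and $c$, with or without subscripts, denote positive absolute constants.

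## 2 A Half-Space Criterion for Global Optimality

In this section and the next, $\varepsilon$ is a fixed vector. The following assumption holds throughout both.

**Assumption 1** *We have $n\ge2$, the sensors do not lie in a hyperplane, $x^\circ\notin\mathcal A$, and $d_j>0$ for all $j$.*

### 2.1 Lifting the Problem to a Paraboloid

We use the lifting $x\mapsto(x,\|x\|^2)$ of [1], in scaled coordinates and with a weighted centering as in [7]. All algorithms in this paper commute with translations, so we choose the origin such that $\sum_ja_j/\rho_j^2=0$. Define $t(x)\in\mathbb R^m$ by

$$t_j(x)=\frac{\|x-a_j\|^2-\rho_j^2}{2\rho_j}.$$

Let $w\in\mathbb R^m$ have entries $1/\rho_j$, and let $M\in\mathbb R^{m\times n}$ have rows $-a_j^T/\rho_j$. Then $t(x^\circ)=0$, $M^Tw=0$, and

$$t(y)-t(x)=\tfrac12(\|y\|^2-\|x\|^2)\,w+M(y-x). \tag{2.1}$$

By Assumption 1, $M$ has rank $n$. Thus $t$ takes values in the $(n+1)$-dimensional space $V$ spanned by $w$ and the columns of $M$. Let $P$ be the orthogonal projector onto $V$.

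Let $\gamma>0$ be the smallest singular value of $M$, with unit singular vectors $u,v$, so that $Mv=\gamma u$ and $M^Tu=\gamma v$. Then $u\in V$, $u^Tw=0$, and

$$\|t(y)-t(x)\|\ge\gamma\|y-x\|,\qquad n\gamma^2\le\sum_j\frac{\|a_j\|^2}{\rho_j^2}\le\sum_j\frac{\|a_j-x^\circ\|^2}{\rho_j^2}=m. \tag{2.2}$$

Define

$$z(x)=\gamma v^Tx,\qquad \zeta=z(x^\circ)+u^T\varepsilon .$$

By (2.1),

$$u^Tt(x)=z(x)-z(x^\circ),\qquad u^T(t(x)-\varepsilon)=z(x)-\zeta. \tag{2.3}$$

We have $f(x)=F(t(x))$, where

$$F(t)=\sum_{j=1}^m\Big(\sqrt{\rho_j^2+2\rho_jt_j}-d_j\Big)^2 .$$

Since $d_j>0$, the function $F$ is strictly convex on $\mathcal D=\{t\in V:t_j\ge-\rho_j/2\text{ for all }j\}$. Its gradient in $\mathbb R^m$ is $2p(t)$, where

$$p_j(t)=\rho_j-d_j(1+2t_j/\rho_j)^{-1/2},\qquad p(0)=-\varepsilon .$$

Call $q\in\mathbb R^m$ *normal at $x$* if $(w^Tq)x+M^Tq=0$. By the chain rule, if $G$ is differentiable at $t(x)$, then $x$ is stationary for $G\circ t$ exactly when $\nabla G(t(x))$ is normal at $x$. In particular,

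$$\tfrac12\nabla f(x)=\big(w^Tp(t(x))\big)x+M^Tp(t(x)),\qquad x\notin\mathcal A. \tag{2.4}$$

If $q$ is normal at $x$, then (2.1) gives

$$2q^T(t(y)-t(x))=(w^Tq)\|y-x\|^2\quad\text{for every }y\in\mathbb R^n. \tag{2.5}$$

**Lemma 2.1** *Let $z(x)\ge0$ and let $q$ be normal at $x$. If $u^Tq<\beta z(x)$ for some $\beta\ge0$, then*

$$2q^T(t(y)-t(x))\ge-\beta\|t(y)-t(x)\|^2\quad\text{for every }y\in\mathbb R^n.$$

**Proof.** Multiplying the normality equation by $\gamma v^T$ gives $(w^Tq)z(x)+\gamma^2u^Tq=0$. If $z(x)=0$, then $u^Tq=0$, contrary to the hypothesis. Hence $z(x)>0$ and $w^Tq>-\beta\gamma^2$. Now apply (2.5) and (2.2). □

The number $\gamma$, which measures how close the array is to a hyperplane, cancels in this lemma. This cancellation is what makes our results uniform.

### 2.2 Underlying Assumptions

Let $E=\operatorname{diag}(\varepsilon_j/\rho_j)$. The next assumption says that the noise is small relative to the ranges.

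**Assumption 2** *The numbers $R>0$ and $\theta$ satisfy*

$$\|P\varepsilon\|\le R/8,\qquad 2\|EP\|+4R/\rho\le\theta\le1/10 .$$

Set

$$\mathcal B=\{t\in V:\|t\|\le R\},\qquad \mathcal L=\{x:f(x)\le f(x^\circ)+R^2/2\},\qquad H(t)=\operatorname{diag}\big((1+2t_j/\rho_j)^{-1}\big).$$

The set $\mathcal L$ is compact and contains all global minimizers.

**Lemma 2.2** *Suppose that Assumption 2 holds. Let $t,t'\in\mathcal B$ and $\Delta=t'-t$.*

*(a) $\|H(t)-I\|\le\theta$ and $\|p(t')-p(t)-\Delta\|\le\theta\|\Delta\|$.*

*(b) $\big|F(t')-F(t)-2p(t)^T\Delta-\|\Delta\|^2\big|\le\theta\|\Delta\|^2$.*

*(c) Every point of $\mathcal D$ at which $F\le F(0)+R^2/2$ has norm less than $R$. In particular, $t(\mathcal L)\subset\mathcal B$ and $\mathcal L\cap\mathcal A=\emptyset$.*

*(d) For every $x\in\mathcal L$,*
$$u^Tp(t(x))\le z(x)-\zeta+\theta R,\qquad |z(x)-\zeta|\le2R,\qquad\|Pp(t(x))\|\le2R.$$

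**Proof.** (a) On $\mathcal B$ we have $|2t_j/\rho_j|\le2R/\rho\le1/20$. For $|s|\le1/20$, both $(1+s)^{-1}$ and $(1+s)^{-3/2}$ differ from $1$ by at most $2|s|$. This proves the bound on $H(t)$. It also shows that $J=\operatorname{diag}((1+2t_j/\rho_j)^{-3/2})$ satisfies $\|J-I\|\le4R/\rho$ and $\|J\|\le2$. The Jacobian of $p$ is $J(I+E)$, and

$$\|J(I+E)\Delta-\Delta\|\le\|(J-I)\Delta\|+\|JEP\Delta\|\le\theta\|\Delta\|.$$

Integrating along the segment from $t$ to $t'$ gives the claim.

(b) Apply (a) in the identity $F(t')-F(t)=2\int_0^1p(t+s\Delta)^T\Delta\,ds$.

(c) If $t\in V$ and $\|t\|=R$, then (b) gives $F(t)\ge F(0)-R^2/4+0.9R^2>F(0)+R^2/2$. The level set in question is convex, contains $0$, and misses this sphere, so it lies strictly inside it. For $x\in\mathcal L$ it follows that $\|x-a_j\|^2\ge0.95\rho_j^2>0$.

(d) By (a), $\|p(t(x))-(t(x)-\varepsilon)\|\le\theta R$. Also $\|P(t(x)-\varepsilon)\|\le9R/8$. The three bounds follow from these two and (2.3). □

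Our last assumption excludes noise vectors for which $\zeta$ is close to zero.

**Assumption 3** *The number $\kappa=|\zeta|/(|\zeta|+2R)$ satisfies $\kappa\ge10\theta$.*

For small $\theta$, this asks that $|\zeta|$ be at least about $20\theta R$. That threshold is of second order in the noise, whereas the fluctuations of $\zeta$ are of first order.

In the rest of Sections 2 and 3 we choose the sign of the pair $(u,v)$ so that $\zeta\ge0$, and we set

$$\mathcal L_+=\{x\in\mathcal L:z(x)\ge0\}.$$

Assumption 3 and Lemma 2.2(d) give

$$\zeta\ge2\kappa R\ge20\theta R>0, \tag{2.6}$$

$$u^Tp(t(x))\le z(x)-0.95\,\zeta\quad\text{and}\quad\kappa z(x)\le\zeta\qquad\text{for every }x\in\mathcal L. \tag{2.7}$$

### 2.3 The Criterion

**Proposition 2.1** *Suppose that Assumptions 2 and 3 hold, and let $x^*\in\mathcal L_+$ be a stationary point of $f$. Then*

$$f(y)-f(x^*)\ge\frac\kappa2\|t(y)-t(x^*)\|^2\ge\frac{\kappa\gamma^2}2\|y-x^*\|^2\quad\text{for every }y\in\mathcal L. \tag{2.8}$$

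*In particular, $x^*$ is the unique global solution of (ML).*

**Proof.** The vector $q=p(t(x^*))$ is normal at $x^*$, and (2.7) gives $u^Tq<(1-0.6\kappa)z(x^*)$. By Lemmas 2.1 and 2.2(b),

$$f(y)-f(x^*)\ge(0.6\kappa-\theta)\|t(y)-t(x^*)\|^2 .$$

Now use $\theta\le\kappa/10$ and (2.2). Since $\mathcal L$ contains every global minimizer, the last claim follows. □

## 3 Convergence Analysis of the Two Schemes

We now show that neither scheme can leave $\mathcal L_+$, and then construct a point in that set.

### 3.1 The SFP Method

**Lemma 3.1** *Suppose that Assumption 2 holds, and let $\{x^k\}$ be generated by (1.3) from $x^0\in\mathcal L$.*

*(a) The iterates remain in $\mathcal L$ and satisfy $f(x^{k+1})\le f(x^k)-m\|x^{k+1}-x^k\|^2$. Moreover, $\nabla f(x^k)\to0$.*

*(b) If Assumption 3 holds and $x^0\in\mathcal L_+$, then the iterates remain in $\mathcal L_+$.*

**Proof.** (a) This is the majorization argument of [2]. The function $f(x)-m\|x\|^2$ is concave, so for $x^k\in\mathcal L$,

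$$f(y)\le f(x^k)+\nabla f(x^k)^T(y-x^k)+m\|y-x^k\|^2 .$$

Taking $y=x^{k+1}$ gives the descent inequality, and hence $x^{k+1}\in\mathcal L$. Summing over $k$ shows that $\nabla f(x^k)=2m(x^k-x^{k+1})\to0$.

(b) Let $x^k\in\mathcal L_+$, $p=p(t(x^k))$ and $\lambda=w^Tp$. Lemma 2.2(d) gives $|\lambda|\le2R\|w\|\le2R\sqrt m/\rho\le m/20$, and (2.2) gives $\gamma^2\le m/2$. By (2.4) and (2.7),

$$z(x^{k+1})=z(x^k)-\frac{\lambda z(x^k)+\gamma^2u^Tp}{m}\ge\Big(1-\frac{\lambda+\gamma^2}m\Big)z(x^k)\ge0.\qquad□$$

### 3.2 The SWLS Method

An SWLS step is a global minimization and may move a long way in $\mathbb R^n$. A reflection argument determines the side on which it lands.

**Lemma 3.2** *Suppose that Assumption 2 holds. Let $G(t)=t^THt-2b^Tt$, where $H$ is diagonal and*

$$\|(H-I)P\|\le\theta,\qquad z(x^\circ)+u^Tb>3\theta R .$$

*If $x\in\mathcal L$ minimizes $G\circ t$ over $\mathbb R^n$, then $x\in\mathcal L_+$.*

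**Proof.** Suppose that $z(x)<0$. Since $\zeta\ge0$, Lemma 2.2(d) gives $|z(x)|\le2R$. Let $x'=x-2(v^Tx)v$. Then $\|x'\|=\|x\|$, so $t(x')=t(x)-2z(x)u$ by (2.1).

The midpoint $\bar t=t(x)-z(x)u$ lies in $V$, has norm at most $3R$, and satisfies $u^T\bar t=-z(x^\circ)$ by (2.3). Hence

$$u^T(H\bar t-b)\le-z(x^\circ)+3\theta R-u^Tb<0 .$$

Since $G$ is quadratic, $G(t(x'))-G(t(x))=-4z(x)\,u^T(H\bar t-b)<0$. This contradicts the minimality of $x$. □

**Lemma 3.3** *Suppose that Assumption 2 holds, and let $\{x^k\}$ be generated by (1.4) from $x^0\in\mathcal L$. Write $t^k=t(x^k)$ and $\Delta^k=t^{k+1}-t^k$.*

*(a) The iterates remain in $\mathcal L$ and satisfy $f(x^{k+1})\le f(x^k)-0.7\|\Delta^k\|^2$.*

*(b) There is a vector $q^k$, normal at $x^{k+1}$, with $\|q^k-p(t^{k+1})\|\le1.3\|\Delta^k\|$. Moreover, $\nabla f(x^k)\to0$.*

*(c) If Assumption 3 holds and $x^0\in\mathcal L_+$, then the iterates remain in $\mathcal L_+$.*

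**Proof.** Let $x^k\in\mathcal L$, $p=p(t^k)$ and $H=H(t^k)$. With $\Delta=t(x)-t^k$ we have $\|x-a_j\|^2=\|x^k-a_j\|^2+2\rho_j\Delta_j$. The objective in (1.4) therefore equals

$$f(x^k)+4\big(p^T\Delta+\Delta^TH\Delta\big). \tag{3.1}$$

(a) Comparing $x^{k+1}$ with $x^k$ in (3.1) gives $p^T\Delta^k\le-(1-\theta)\|\Delta^k\|^2$. If $s\in[0,1]$ and $t^k+s\Delta^k\in\mathcal B$, then Lemma 2.2(b) yields

$$F(t^k+s\Delta^k)\le F(t^k)-s(1-3\theta)\|\Delta^k\|^2 .$$

By Lemma 2.2(c), no such point has norm $R$. Since $\|t^k\|<R$, the whole segment lies in $\mathcal B$, and we may take $s=1$.

(b) By first-order optimality in (3.1), the vector $q^k=p+2H\Delta^k$ is normal at $x^{k+1}$. Lemma 2.2(a) gives $\|q^k-p(t^{k+1})\|\le(1+3\theta)\|\Delta^k\|$. By (a), the iterates are bounded and $\Delta^k\to0$. Hence $\nabla f(x^{k+1})\to0$ by (2.4).

(c) Minimizing (3.1) is the same as minimizing $G\circ t$, with $G$ as in Lemma 3.2 and $b=Ht^k-p/2$. If $z(x^k)\ge0$, then (2.3), Lemma 2.2 and (2.6) give

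$$z(x^\circ)+u^Tb\ge z(x^k)-\theta R-\tfrac12\big(z(x^k)-\zeta+\theta R\big)\ge\tfrac12\zeta-\tfrac32\theta R>3\theta R .$$

Thus $x^{k+1}\in\mathcal L_+$. □

**Theorem 3.1 (Convergence to the Global Solution)** *Suppose that Assumptions 1–3 hold and that $x^0\in\mathcal L_+$. Then*

*(a) Problem (ML) has a unique global solution $x^*$, and (2.8) holds.*

*(b) The SFP sequence is well defined and converges linearly to $x^*$, with asymptotic ratio at most $1-\kappa\gamma^2/(2m)$.*

*(c) The SWLS sequence is well defined and converges to $x^*$. For every $k\ge0$,*

$$f(x^{k+1})-f^*\le(1-\kappa^2/6)\,\big(f(x^k)-f^*\big). \tag{3.2}$$

**Proof.** By Lemmas 3.1 and 3.3, both sequences stay in the compact set $\mathcal L_+$, which misses $\mathcal A$, and all their limit points are stationary. By Proposition 2.1, each limit point is the unique global solution. This proves (a) and the convergence of both sequences.

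For the rate in (b), note that $x^*$ is an interior point of $\mathcal L$. By (2.8) and the concavity of $f(x)-m\|x\|^2$, we have $\kappa\gamma^2I\preceq\nabla^2f(x^*)\preceq2mI$. The Jacobian of the map (1.3) at $x^*$ therefore has norm at most $1-\kappa\gamma^2/(2m)$.

For the rate in (c), we claim that

$$f(x^{k+1})-f^*\le3.5\,\kappa^{-2}\|\Delta^k\|^2. \tag{3.3}$$

Suppose first that $\|\Delta^k\|>\zeta/4$. Then $R<2\|\Delta^k\|/\kappa$ by (2.6). Lemma 2.2(b) gives $f^*\ge f(x^\circ)-R^2/4$, so $f(x^{k+1})-f^*\le3R^2/4$. This implies (3.3).

Suppose next that $\|\Delta^k\|\le\zeta/4$. By (2.7) and Lemma 3.3(b),

$$u^Tq^k\le z(x^{k+1})-0.625\,\zeta<(1-0.6\kappa)z(x^{k+1}).$$

Let $s=\|t(x^*)-t^{k+1}\|$. Lemma 2.2(b), together with Lemma 2.1 applied to $q^k$, gives

$$f^*-f(x^{k+1})\ge(0.6\kappa-\theta)s^2-2.6\|\Delta^k\|s\ge\frac\kappa2s^2-2.6\|\Delta^k\|s\ge-\frac{3.38}{\kappa}\|\Delta^k\|^2 .$$

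Since $\kappa<1$, (3.3) holds in this case too.

Combining (3.3) with Lemma 3.3(a) gives $f(x^{k+1})-f^*\le5\kappa^{-2}(f(x^k)-f(x^{k+1}))$. This implies (3.2), because $5/(5+\kappa^2)\le1-\kappa^2/6$. □

By (2.8), the bound (3.2) also gives R-linear convergence of the SWLS iterates.

### 3.3 Choosing the Starting Point

The set $\mathcal L_+$ depends on the unknown source. The following procedure finds a point in it from the sensors and the measurements alone.

**Procedure START**

1. Choose $r\in\mathbb R^m$ in one of two ways.
   - *Raw version.* Set $r_j=d_j$.
   - *Fitted version.* Set $r_j=(\hat\alpha-2a_j^T\hat x+\|a_j\|^2)^{1/2}$, where $(\hat x,\hat\alpha)$ solves the convex problem
$$\min_{x,\alpha}\ \sum_{j=1}^m\Big(\sqrt{\alpha-2a_j^Tx+\|a_j\|^2}-d_j\Big)^2 \tag{3.4}$$
   over the set where all radicands are nonnegative.
2. Output
$$x^0\in\operatorname*{argmin}_{x\in\mathbb R^n}\sum_{j=1}^m\frac{(\|x-a_j\|^2-r_j^2)^2}{r_j^2}. \tag{3.5}$$

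Problem (3.4) is the minimization of $F$ over $\mathcal D$ in other coordinates, so it has a unique solution. All $r_j$ are positive, because the right derivative in $\alpha$ equals $-\infty$ wherever a radicand vanishes. Problem (3.5) is a GTRS of the same form as (1.4).

The raw version is the known weighted squared-range estimate [5, 7]. The fitted version drops the constraint $\alpha=\|x\|^2$ in its first step, as is done for squared ranges in [1, 11]. It serves to remove all dependence on $m$ from our bounds.

Define $H_r=\operatorname{diag}(\rho_j^2/r_j^2)$, and let $b_r$ have entries $\frac{\rho_j}2(1-\rho_j^2/r_j^2)$.

**Lemma 3.4** *Suppose that Assumption 2 holds.*

*(a) If*
$$\|(H_r-I)P\|\le\theta,\qquad\|Pb_r\|\le R/4,\qquad|u^T(b_r-\varepsilon)|\le\theta R, \tag{3.6}$$
*then $x^0\in\mathcal L$. If Assumption 3 also holds, then $x^0\in\mathcal L_+$.*

*(b) The fitted version satisfies (3.6).*

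**Proof.** (a) Up to an additive constant, the objective in (3.5) is $4G(t(x))$, where $G(t)=t^TH_rt-2b_r^Tt$. From $G(t(x^0))\le G(0)=0$ we get $0.9\|t(x^0)\|^2\le\frac R2\|t(x^0)\|$, so $\|t(x^0)\|\le5R/9$. By Lemma 2.2(b),

$$f(x^0)-f(x^\circ)\le\tfrac5{36}R^2+1.1\cdot\tfrac{25}{81}R^2<R^2/2 .$$

Under Assumption 3 we have $z(x^\circ)+u^Tb_r\ge\zeta-\theta R>3\theta R$, and Lemma 3.2 applies.

(b) Let $\hat t$ minimize $F$ over $\mathcal D$. Then $r_j^2=\rho_j^2+2\rho_j\hat t_j$, so $H_r=H(\hat t)$ and $b_r=H_r\hat t$. By Lemma 2.2(c), $\|\hat t\|<R$, and hence $Pp(\hat t)=0$.

Lemma 2.2(a) now gives $\|H_r-I\|\le\theta$ and $\|P\varepsilon-\hat t\|\le\theta\|\hat t\|$. The latter implies $\|\hat t\|\le R/7$. Therefore $\|b_r\|\le1.1R/7$ and $\|b_r-P\varepsilon\|\le2\theta R/7$. Since $u\in V$, (3.6) follows. □

## 4 Global Optimality under Gaussian Noise

Let $\varepsilon\sim N(0,\sigma^2I)$, and fix $(u,v)$ independently of $\varepsilon$. This is harmless, since Assumptions 2 and 3 and condition (3.6) do not depend on the sign of $(u,v)$.

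The threshold in Assumption 3 is random and correlated with $\zeta$. The next lemma handles this dependence.

**Lemma 4.1** *If $W$ is a nonnegative polynomial of degree at most $6$ on $\mathbb R^m$, then*
$$\mathbb P\big(|\zeta|\le W(\varepsilon)\big)\le C\,\mathbb EW(\varepsilon)/\sigma .$$

**Proof.** Write $\varepsilon=\sigma\xi u+\varepsilon'$, where $\xi\sim N(0,1)$ is independent of $\varepsilon'\perp u$. Then $\zeta=z(x^\circ)+\sigma\xi$.

On the space of univariate polynomials $Q$ of degree at most $6$, the norms $\sup_s|Q(s)|/(1+s^6)$ and $\mathbb E|Q(\xi)|$ are equivalent. Hence $W(\varepsilon)\le\sigma A(1+\xi^6)$, where $A=C_0\,\mathbb E[W\mid\varepsilon']/\sigma$.

Fix $\varepsilon'$. On the set $i\le|\xi|<i+1$, the inequality $|\zeta|\le W$ confines $\xi$ to an interval of length $2A(1+(i+1)^6)$. The conditional probability of that inequality is thus at most

$$\sum_{i\ge0}2A\big(1+(i+1)^6\big)e^{-i^2/2}=C_1A .$$

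Taking the expectation over $\varepsilon'$ completes the proof. □

We can now prove the main result.

**Theorem 4.1 (Global Optimality, Uniformly in the Geometry)** *There are absolute constants $C,c>0$ with the following property. Let $n\ge2$, let $a_1,\dots,a_m$ be any points not contained in a hyperplane, let $x^\circ\notin\mathcal A$, and let $\varepsilon\sim N(0,\sigma^2I)$. Compute $x^0$ by Procedure START, and set*

$$N=\begin{cases}n&\text{for the fitted version,}\\ n+m\sigma^2/\rho^2&\text{for the raw version.}\end{cases}$$

*For every $\delta$ with $CN\sigma/\rho\le\delta<1$, there is an event of probability at least $1-\delta$ on which, provided all $d_j>0$, the following hold.*

*(a) Problem (ML) has a unique global solution $x^*$.*

*(b) The SFP sequence started at $x^0$ is well defined and converges linearly to $x^*$.*

*(c) The SWLS sequence started at $x^0$ is well defined and converges R-linearly to $x^*$. For every $k\ge0$,*

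$$f(x^k)-f^*\le(1-c\,\delta^2/N)^k\,\big(f(x^0)-f^*\big).$$

**Proof.** Let $\eta=\sigma/\rho$. We take $C\ge1$, so $\eta\le1$. Put $\chi=0$ for the fitted version and $\chi=1$ for the raw version. Let $X=\sum_ju_j\varepsilon_j^2/\rho_j$, and define $R,\theta>0$ by

$$R^2=400\Big(\sigma^2+\|P\varepsilon\|^2+\frac{\chi}{\rho^2}\sum_j\varepsilon_j^4\Big),$$

$$\theta^2=400\Big(\|EP\|_F^2+\frac{R^2}{\rho^2}+\frac{\chi X^2}{\sigma^2}+\frac{\chi}{\sigma^2\rho^4}\sum_j\varepsilon_j^6\Big).$$

Both right-hand sides are nonnegative polynomials in $\varepsilon$ of degree at most $6$.

*Moments.* Since $\operatorname{tr}P=n+1$,

$$\mathbb E\|P\varepsilon\|^2=(n+1)\sigma^2,\qquad\mathbb E\|EP\|_F^2=\sum_j\frac{\sigma^2P_{jj}}{\rho_j^2}\le(n+1)\eta^2 .$$

Moreover, $\mathbb EX=\sigma^2u^Tw=0$, so $\mathbb EX^2=2\sigma^4\sum_ju_j^2/\rho_j^2\le2\sigma^2\eta^2$. Using $\mathbb E\varepsilon_j^4=3\sigma^4$ and $\mathbb E\varepsilon_j^6=15\sigma^6$, we obtain

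$$\mathbb ER^2\le C_2N\sigma^2,\qquad\mathbb E\theta^2\le C_2N\eta^2. \tag{4.1}$$

*Assumption 2 and condition (3.6).* Write $e_j=\varepsilon_j/\rho_j$. Discard the event $\theta>1/40$. For the raw version, also discard the event $\max_j|e_j|>1/2$. By Markov's inequality, their probabilities are at most $1600C_2N\eta^2$ and $48m\eta^4\le48N\eta^2$, respectively.

On the remaining event, Assumption 2 holds by the definitions of $R$ and $\theta$. For the fitted version, (3.6) then follows from Lemma 3.4(b). For the raw version, $(H_r)_{jj}=(1+e_j)^{-2}$ and

$$(b_r)_j-\varepsilon_j=-\rho_je_j^2\,\frac{3+2e_j}{2(1+e_j)^2}=-\frac32\rho_je_j^2+\rho_je_j^3\,\frac{4+3e_j}{2(1+e_j)^2}.$$

For $|e_j|\le1/2$, the two fractions with denominator $2(1+e_j)^2$ lie in $[0,4]$ and $[0,5]$, respectively. Also $|(1+e_j)^{-2}-1|\le6|e_j|$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}
\|(H_r-I)P\|&\le6\|EP\|_F\le\theta,\\
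\|Pb_r\|&\le\|P\varepsilon\|+\frac4\rho\Big(\sum_j\varepsilon_j^4\Big)^{1/2}\le\frac{\sqrt{17}}{20}R\le\frac R4,\\
|u^T(b_r-\varepsilon)|&\le\frac32|X|+\frac5{\rho^2}\Big(\sum_j\varepsilon_j^6\Big)^{1/2}\le\theta\sigma\le\theta R .
\end{aligned}$$

So (3.6) holds for this version too.

*Assumption 3.* Let $\kappa_0=c_0\delta/\sqrt N$, where $c_0\le1/4$ is chosen below. Suppose that $\theta\le1/40$ and $\kappa<10\theta+\kappa_0$. Then $\kappa<1/2$. Since $R\le\rho\theta/20$,

$$|\zeta|=\frac{2R\kappa}{1-\kappa}\le40\theta R+4\kappa_0R\le2\rho\theta^2+2\kappa_0\Big(\sigma\sqrt N+\frac{R^2}{\sigma\sqrt N}\Big).$$

The right-hand side is a nonnegative polynomial of degree at most $6$. By Lemma 4.1 and (4.1), this event has probability at most $C_3(N\eta+c_0\delta)$. Discard it as well.

*Conclusion.* The discarded events have total probability at most $C_4(N\eta+c_0\delta)$. This is at most $\delta$ if $c_0\le1/(2C_4)$ and $C\ge2C_4$. Outside them, and when all $d_j>0$, Assumptions 1–3 and (3.6) hold with $\kappa\ge\kappa_0$. Lemma 3.4 gives $x^0\in\mathcal L_+$. Theorem 3.1 then gives (a)–(c), with $c=c_0^2/6$. □

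**Remark 4.1** Positivity of the measurements is a standing assumption in [2]. Under Gaussian noise it fails with probability at most $me^{-\rho^2/(2\sigma^2)}$. The fitted version therefore allows $m$ to be exponentially large in $\rho^2/\sigma^2$. When $m\le\rho^2/\sigma^2$, the raw version has $N\le n+1$, so a single GTRS already provides an adequate starting point.

**Remark 4.2** By part (c), SWLS reduces the optimality gap by a factor $\omega>1$ in $O(1+N\delta^{-2}\log\omega)$ iterations, whatever the shape of the array. Our rate for SFP depends on $\gamma$. This is consistent with [2, Example 4.2], where the iteration counts of SWLS were nearly constant and those of SFP varied widely.

When the noise is also small relative to the geometry, failure becomes exponentially unlikely.

**Corollary 4.1** *In the setting of Theorem 4.1, use the fitted version, and let*
$$\ell=\min\big\{\rho,\ \max\{|z(x^\circ)|,\ \gamma^2/\|w\|\}\big\}>0 .$$
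*There is an absolute constant $c>0$ such that the following holds if $\sigma\sqrt n\le c\ell$. Outside an event of probability at most $2e^{-c\ell^2/\sigma^2}$, and provided all $d_j>0$, both schemes converge to the unique global solution.*

**Proof.** Take $R=\ell/160$ and $\theta=1/20$. Assumption 2 holds whenever $\|P\varepsilon\|$ and $\rho\|EP\|_F$ are both at most $R/8$. Each is a $1$-Lipschitz function of $\varepsilon$ with mean at most $\sigma\sqrt{n+1}$. By Gaussian concentration, such a function exceeds its mean by $s$ with probability at most $e^{-s^2/(2\sigma^2)}$. This gives the stated probability.

If $|z(x^\circ)|\ge\ell$, then $|\zeta|\ge2R$, so $\kappa\ge1/2=10\theta$. Lemma 3.4 and Theorem 3.1 apply.

Otherwise $\gamma^2\ge\ell\|w\|$. At a stationary point $x\in\mathcal L$, Lemma 2.2(d) gives $|w^Tp(t(x))|\le2R\|w\|\le\gamma^2/2$. By (2.2), (2.5) and Lemma 2.2(b), $f(y)-f(x)\ge0.45\|t(y)-t(x)\|^2$ for all $y\in\mathcal L$. Hence $x$ is the unique global solution. Lemmas 3.4, 3.1(a) and 3.3(a,b) complete the proof. □

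## 5 An Example

The following family shows that the order $\sigma/\rho$ in Theorem 4.1 is sharp for Procedure START. It also shows that starting close to the source does not suffice for global optimality.

**Example 5.1 (A Nearly Collinear Array)** Let $n=2$, $m=3$, and

$$a_1=(-1,0),\quad a_2=(1,0),\quad a_3=(0,\sigma),\quad x^\circ=(0,1),\quad\varepsilon\sim N(0,\sigma^2I).$$

Here $\rho=1-\sigma$ for small $\sigma$. Since $m=n+1$, problem (3.4) has optimal value zero, and the two versions of START coincide.

**Proposition 5.1** *There is $c>0$ such that the following hold in Example 5.1 for all sufficiently small $\sigma$.*

*(a) With probability at least $c$, the true source $x^\circ$ satisfies both starting conditions of [2], yet neither scheme started at $x^\circ$ converges to a global solution.*

*(b) With probability at least $c\sigma$, all $d_j>0$ and neither scheme started at the output of START converges to a global solution.*

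**Proof.** Write $\varepsilon=\sigma\xi$ and restrict attention to $\|\xi\|\le2$, so that all $d_j>0$. All $O(\cdot)$ terms are uniform in such $\xi$. Put $\nu=(-1,-1,\sqrt2)^T/2$, a unit vector, and $\tau=\nu^T\xi$. Procedure START minimizes

$$Q(x)=\sum_j\frac{(\|x-a_j\|^2-d_j^2)^2}{4d_j^2}\ge\frac{f(x)}4 .$$

*Two branches.* If $f(x)=O(\sigma^2)$, then the distances from $x$ to $a_1$ and $a_2$ are $\sqrt2+O(\sigma)$. Hence $x=(0,\pm1)+\sigma y$ with $y=O(1)$. We call these the upper and lower branches. They contain the global minimizers of both $f$ and $Q$.

On each branch, the vector of residuals $\|x-a_j\|-d_j$ has the form $\sigma h^\pm(y,\xi,\sigma)$, with $h^\pm$ smooth through $\sigma=0$. At $\sigma=0$,

$$h^+=J^+y-\xi,\qquad h^-=J^-y+(0,0,2)^T-\xi,\qquad J^\pm=\begin{pmatrix}1/\sqrt2&\pm1/\sqrt2\\-1/\sqrt2&\pm1/\sqrt2\\0&\pm1\end{pmatrix}.$$

Both matrices have range $\nu^\perp$. Furthermore,

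$$f/\sigma^2=\|h^\pm\|^2,\qquad Q/\sigma^2=\|h^\pm\|^2+\sigma\sum_j(h_j^\pm)^3/\rho_j+O(\sigma^2).$$

For small $\sigma$, both functions are strongly convex in $y$ on a large fixed ball. By the implicit function theorem, their minimizers depend smoothly on $(\xi,\sigma)$. At these minimizers,

$$h^+=-\tau\nu+O(\sigma),\qquad h^-=(\sqrt2-\tau)\nu+O(\sigma).$$

Let $\varphi^\pm$ and $\psi^\pm$ be the minimal values of $f/\sigma^2$ and $Q/\sigma^2$ on the two branches. Then

$$\Phi\equiv\varphi^+-\varphi^-=2\sqrt2\,\tau-2+O(\sigma), \tag{5.1}$$

and the error is also $O(\sigma)$ after differentiation in $\xi$.

We have $\sum_j\nu_j^3/\rho_j=\sqrt2/8+O(\sigma)$ and $\tau^3+(\sqrt2-\tau)^3\ge1/\sqrt2$. Evaluating each of $f$ and $Q$ at the branch minimizers of the other gives

$$\psi^+-\psi^-=\Phi-\frac{\sqrt2}8\sigma\big(\tau^3+(\sqrt2-\tau)^3\big)+O(\sigma^2)\le\Phi-\frac\sigma8+O(\sigma^2). \tag{5.2}$$

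*No change of branch.* Assumption 2 holds with $R=16\sigma$ and $\theta=1/10$. Suppose that $x^0$ is on the upper branch and $f(x^0)-f^*\le\sigma^2$. Then $x^0\in\mathcal L$. By Lemma 3.1(a), every SFP step has length at most $\sigma$, so SFP stays on the upper branch.

For SWLS, note that $t(x)=\sigma(h^\pm+\xi)+O(\sigma^2)$. Thus $\nu^Tt(x)$ is $O(\sigma^2)$ on the upper branch and $\sqrt2\sigma+O(\sigma^2)$ on the lower one. By Lemma 3.3(a), a change of branch would decrease $f$ by at least $1.4\sigma^2-O(\sigma^3)$, which is impossible.

If in addition $\Phi>0$, then the global solution is on the lower branch, and both schemes miss it.

(a) The event $\|\xi-\nu\|\le1/100$ has a fixed positive probability. On it, $\Phi>0$ by (5.1), and

$$f(x^\circ)-f^*=\sigma^2\big(\|\xi\|^2-(\sqrt2-\tau)^2+O(\sigma)\big)<\sigma^2 .$$

Also $f(x^\circ)\le4\sigma^2<\min_jd_j^2/4<\min_jf(a_j)$, so both starting conditions of [2] hold.

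(b) Fix the component of $\xi$ orthogonal to $\nu$, with norm at most $1$. By (5.1), the inequalities $0<\Phi<\sigma/10$ hold for $\tau$ in a subinterval of $[0,1]$ of length at least $\sigma/30$. They therefore hold with probability at least $c\sigma$.

On this event, (5.2) gives $\psi^+<\psi^-$, so START returns a point $x^0$ on the upper branch. Moreover, $f(x^0)-f^*=\sigma^2(\Phi+O(\sigma))=O(\sigma^3)$. Both schemes thus miss the global solution. □

Part (b) concerns Procedure START only. It does not rule out a smaller failure probability for other starting points, and we make no claim that the factor $n$ in Theorem 4.1 is sharp.
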